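# The approximability of $(k,\rho)$-shortcutting on undirected graphs with unique shortest paths

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k\rho$-MSP problem asks for the fewest shortcuts that let each node of a weighted graph reach its $\rho$ nearest neighbors along shortest paths of at most $k$ hops. For $\rho=n-1$ it is the minimum exact hopset problem.

We nearly determine its approximability, with $k$ and $\rho$ part of the input, on undirected graphs with positive weights and unique shortest paths. We give a randomized polynomial-time $2^{O(\sqrt{\log n\log\log n})}$-approximation that never exceeds the hop bound. Conversely, there is a $c>0$ such that ratio $2^{c\sqrt{\log n}}$ is unattainable unless $\mathcal{NP}\subseteq\mathrm{BPTIME}(n^{O(\log n)})$. Under this assumption, the best ratio on these graphs is therefore $2^{(\log n)^{1/2+o(1)}}$.

## 1 Introduction

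Many shortest-path algorithms are fast when shortest paths have few edges. A common preprocessing step therefore inserts *shortcuts*, which save hops and preserve distances. Blelloch et al. [7] introduced $(k,\rho)$-graphs to capture what parallel stepping algorithms need from this step (see also [12]). Since every shortcut adds work, one wants as few as possible. This is the $k\rho$-MSP problem.

Leonhardt, Meyer and Penschuck [17] proved it $\mathcal{NP}$-hard for $k\ge3$. They also showed that the heuristics of [7] can be off by a factor $\Omega(n)$, and asked for a sublinear approximation ratio. Rocha Avila et al. [18] extended the hardness to all $k\ge2$ and $\rho\ge k+2$. For general hopsets with polynomially bounded weights, Dinitz, Koranteng and Nazari [11] obtain ratio $\tilde O(n^{4/5+\varepsilon})$. They also prove Label Cover hardness in directed graphs.

More is known when shortest paths are unique, as happens with probability one if the weights carry independent continuous noise. Building on Angelidakis, Makarychev and Oparin [4], Gupta, Kosowski and Viennot [15] approximate exact hopsets on such graphs within a polylogarithmic factor, provided that $k$ is polylogarithmic. Their rounding oversamples a linear program by a factor $\Theta(k\log n)$. To the best of our knowledge, for unrestricted $k$ no subpolynomial ratio was known on these graphs, and a polylogarithmic one had not been excluded.

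**Our contribution.** For undirected graphs with positive weights and unique shortest paths, we show that the answer lies strictly between the two.

In Section 3 we rule out ratio $2^{c\sqrt{\log n}}$, assuming $\mathcal{NP}\not\subseteq\mathrm{BPTIME}(n^{O(\log n)})$. This holds for $\rho=n-1$ and for $\rho=\Theta(n^\varepsilon)$. The proof also excludes ratio $k^c\log^{O(1)}n$, so the factor $k$ in [15] cannot be replaced by $k^{o(1)}$. In Sections 4 and 5 we achieve expected ratio $2^{O(\sqrt{\log n\log\log n})}$ for every $k$ and $\rho$, independently of the magnitude of the weights.

Both bounds view a walk along a shortest path as a monotone branching program. Its state is the offset of the walker within the current hop. For any $\Lambda\ge2$, paying a factor of about $\Lambda^2$ reduces the number of relevant offsets to $w\approx\log n/\log\Lambda$, and our rounding loses a polylogarithmic factor per offset. Conversely, $w$ offsets can evaluate a formula of depth $\Omega(w)$. This amplifies a constant gap to $2^{\Omega(w)}$ in a graph with $2^{O(w^2)}$ nodes.

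## 2 Preliminaries

Let $G=(V,E)$ be a connected undirected graph with $n$ nodes and positive rational weights. We write $d(u,v)$ for the distance, and $\hat d(u,v)$ for the fewest edges on a shortest $u$–$v$ path. We call $G$ a *USP graph* if every pair $u,v$ has exactly one shortest path $\pi(u,v)$. Logarithms are binary unless stated otherwise, and $[R]=\{1,\dots,R\}$.

**Definition 1.** A *shortcut* is an edge $\{u,v\}$ of weight $d(u,v)$, where $\hat d(u,v)>1$. Given $k$ and a set of node pairs called *demands*, a shortcut set is *feasible* if after its insertion every demand has $\hat d\le k$. The minimum size of a feasible set is $\mathrm{OPT}$.

**Definition 2.** Let $r_\rho(u)$ be the distance from $u$ to its $\rho$-th nearest other node. The problem $k\rho$-MSP asks for a minimum feasible set for the demands $\{u,v\}$ with $0<d(u,v)\le r_\rho(u)$.

This is equivalent to the definition in [17]. The variant in [18] may choose among the nodes tied at distance $r_\rho(u)$. The two agree when the $\rho$ nearest neighbors are unique, for instance when $\rho=n-1$.

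In a USP graph we identify a shortcut $\{a,b\}$ with the path $\pi(a,b)$. A *partition* of a path divides its edges into subpaths, called *parts*. The endpoints of the parts are its *breakpoints*. Thus $S$ is feasible iff every demand path has a partition into at most $k$ parts, each an edge or a member of $S$. When the nodes of a path are numbered consecutively, we write its subpaths as intervals $[a,b]$.

## 3 Complexity of approximating $k\rho$-MSP

**Theorem 3.** *Assume $\mathcal{NP}\not\subseteq\mathrm{BPTIME}(n^{O(\log n)})$. There is a $c>0$ such that no randomized polynomial-time algorithm approximates $k\rho$-MSP on USP graphs, with $\rho=n-1$ and $k$ part of the input, within $2^{c\sqrt{\log n}}$ or within $k^c\log^{O(1)}n$. The same holds for $\rho=\Theta(n^\varepsilon)$ and any fixed $0<\varepsilon<1$, with $c$ depending on $\varepsilon$.*

*Proof.* We start from an $\mathcal{NP}$-hard gap version of Vertex Cover with ground set $U$, and put $D=\lceil\log|U|\rceil$. Sections 3.1 and 3.2 transform it, in randomized time $2^{O(D^2)}$, into a USP graph with $n\le2^{O(D^2)}$ nodes and a hop bound $k\le2^{O(D)}$. By Lemmas 7 and 8, the optima of yes- and no-instances differ by a factor $2^{\Omega(D)}$ with probability $1-o(1)$. For small $c$, both claimed ratios are asymptotically smaller than this factor.

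For $\rho=\Theta(n^\varepsilon)$, take $\lceil n^{1/\varepsilon-1}\rceil$ copies of the graph and keep the value of $\rho$. Join the copies in a tree by edges heavier than their diameter. All demands stay inside the copies, so the gap is unchanged. ∎

### 3.1 Amplifying the gap of Vertex Cover

There is a constant $\gamma>0$ for which the following problem is $\mathcal{NP}$-hard [3, 6]. Given a graph of maximum degree three and an integer $\tau$, decide whether it has a vertex cover of size at most $\tau$ (*yes*), or every cover has size at least $(1+2\gamma)\tau$ (*no*).

Delete isolated nodes and color the graph properly with four colors. Extend each edge by two private nodes of the missing colors. This gives $m_0$ hyperedges on a node set $U$, each with one node of every color. Degrees are at most three, and the minimum cover size is unchanged. We may assume $m_0/3\le\tau\le m_0$, since otherwise the answer is immediate. Hence $|U|\le12\tau$.

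For $C\subseteq U$, let $p(C)$ be the fraction of hyperedges that meet $C$. Fix a constant integer $R\ge2$ with $3(1-\gamma/3)^{R-1}\le1/(1+\gamma)$. In a no-instance,

$$p(C)^R\le\frac{|C|}{(1+\gamma)\tau}\qquad\text{for all }C\subseteq U.\tag{1}$$

This is trivial if $|C|\ge(1+\gamma)\tau$. Otherwise $C$ misses at least $\gamma\tau$ hyperedges, so $p(C)\le1-\gamma/3$. Together with $p(C)\le3|C|/\tau$, this gives (1).

We amplify the gap by nesting, in the spirit of self-improvement for monotone formulas [2]. Let $F_0$ be a single leaf. Let $F_h$ be an AND of $R$ ORs, each over four disjoint copies of $F_{h-1}$, one per color. Put $Y_h=([R]\times U)^h$.

A *random labeling* of $F_h$ is drawn as follows. Each OR independently picks a uniform hyperedge. If it is the $j$-th input of its AND, it marks each of its own inputs by $(j,u)$, where $u$ is the node of the hyperedge with the color of that input. The label of a leaf is the sequence of marks on the way from the root, an element of $Y_h$. Every label can occur at only one leaf.

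A set $A\subseteq Y_h$ *accepts* a labeling if $F_h$ is true when exactly the leaves with labels in $A$ are true. Put

$$Y=Y_D,\qquad N=|Y|,\qquad\theta=(R\tau)^D,\qquad g=(1+\gamma)^D.$$

**Lemma 4.** *In a yes-instance, some $A^*\subseteq Y$ with $|A^*|\le\theta$ accepts every labeling of $F_D$. In a no-instance, every $A\subseteq Y$ accepts a random labeling with probability at most $|A|/(g\theta)$.*

*Proof.* In a yes-instance take $A^*=([R]\times C)^D$ for a cover $C$ of size at most $\tau$.

For a no-instance we prove the bound $|A|/((1+\gamma)R\tau)^h$ for $F_h$ by induction. The case $h=0$ is trivial. For $h>0$, first draw an independent labeling of $F_{h-1}$ for every possible mark $(j,u)$, and only then draw the top hyperedges. Let $C_j$ consist of those $u$ for which $\{y:((j,u),y)\in A\}$ accepts the labeling drawn for $(j,u)$. By the AM–GM inequality and (1), the acceptance probability is

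$$\mathbb E\prod_jp(C_j)\le\frac1R\sum_j\mathbb E\big[p(C_j)^R\big]\le\frac{\sum_{j,u}\Pr[u\in C_j]}{(1+\gamma)R\tau}.$$

Now apply the induction hypothesis to each term. ∎

Note that $N\le12^D\theta$. In a no-instance, taking $A=Y$ also shows $g\theta\le N$.

### 3.2 Transforming formulas to $k\rho$-MSP

We first encode $F_D$ in a single path. We use the known simulation of formulas by monotone branching programs [5, 13], and include the construction.

**Lemma 5.** *There are integers $k,L\le2^{O(D)}$ and two families of subpaths of the path $[0,L]$ with the following properties.*

1. *The* free *intervals are colored with $\chi=O(D)$ colors, and intervals of the same color are node-disjoint.*
2. *There is a* leaf interval *$X_l$ for each leaf $l$ of $F_D$. These intervals are node-disjoint, avoid node $0$, and have $O(D)$ edges each.*
3. *Given truth values for the leaves, call an interval* allowed *if it is an edge, lies inside a free interval, or lies inside $X_l$ for a true leaf $l$. Then $k$ allowed intervals can cover all edges of $[0,L]$ iff $F_D$ is true.*

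*Proof.* Let $w_h=2+(R-1)(D-h)$ and $w=w_0$. We build a program on the states $0,\dots,w-1$ from two kinds of steps. A *fixed* step applies a non-decreasing map to the state. A *test* $(l,s)$ moves state $s$ to $s+1$ if leaf $l$ is true, and changes nothing else.

For a copy $F$ of $F_h$ and a state $s\le w_h-2$, we define a program $P(F,s)$. On the states below $w_h$, it moves $s$ to $s+1$ if $F$ is true and changes nothing else. For a leaf, use an identity step followed by a test. For $h>0$, proceed as follows.

- Add $R-1$ to all states above $s$, capped at $w-1$.
- For $j=1,\dots,R$, run $P(F',s+j-1)$ for the four inputs $F'$ of the $j$-th OR.
- Map $s,\dots,s+R-1$ to $s$, and subtract $R-1$ from all larger states.

In the middle phase, state $s$ climbs to $s+R$ iff all ORs are true. Hence the program is correct. Let $k\le2^{O(D)}$ be the number of steps of $P(F_D,0)$, and put $L=kw+1$.

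Let $f_i$ be the map of step $i$, taken to be the identity for a test. For each $i\in[k]$ and each state $s$, create the free interval $[(i-1)w+s,\ iw+f_i(s)]$, truncated at $L$. Give it the color $(s,i\bmod2)$. If step $i$ is a test $(l,s)$, put $X_l=[(i-1)w+s,\ iw+s+1]$. Properties 1 and 2 hold; for the latter, recall that an identity step precedes every test.

Let $s_i$ be the state after $i$ steps, starting from $s_0=0$. By induction, the longest prefix coverable by $i$ allowed intervals ends at $\min(L,iw+s_i)$. Indeed, among the intervals of step $i$ that start no later than $(i-1)w+s_{i-1}$, the best one ends there by monotonicity. Single edges and intervals of earlier steps reach at most $iw$. Since $s_k=1$ if $F_D$ is true and $s_k=0$ otherwise, Property 3 follows. ∎

We now overlay many copies of this path, so that only shortcuts inside free intervals or leaf intervals can be shared. The construction adapts Hesse's alternation product [16], with quadratic weights as used by Bodwin and Hoppenworth [8].

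There are coordinates $0,\dots,\chi$. Coordinate $0$ is *frozen* on the edges of the leaf intervals. Coordinate $c\ge1$ is frozen on the edges of the free intervals of color $c$. Let $\nu_c(p)$ count the edges of $[0,p]$ on which $c$ is not frozen. Set

$$B_0=32N,\qquad B_1=\dots=B_\chi=32\cdot12^DL^2,\qquad M_c=LB_c+1.$$

A *line* in coordinate $c$ is a pair $(a,b)\in\mathbb Z_{M_c}\times[B_c]$, with *slope* $b$. Its *value* at position $p$ is $a+b\,\nu_c(p)\bmod M_c$. Since $LB_c<M_c$, we have:

> $(*)$ If $c$ is not frozen on some edge of $[p,p']$, then the values at $p$ and $p'$ determine the line.

Lines in coordinate $0$ are *base lines*. Each base line receives an independent random labeling of $F_D$. A *setting* is a choice of one line in every other coordinate. There are $\Phi=(M_1B_1)^\chi\le2^{O(D^2)}$ settings.

Each pair of a base line and a setting defines a *route* with $L$ edges. Its node at position $p$ is the tuple consisting of $p$, the $\chi+1$ values at $p$, and, if $p\in X_l$, the label that the base line gives to leaf $l$. An edge of the route has weight $K+\sum b_c^2$. Here $K=L\sum_cB_c^2$, and the sum runs over the slopes of the coordinates that are not frozen on the edge.

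Let $G_0$ be the union of all routes, where equal tuples are the same node. The weights are well defined by $(*)$. Put $\Delta=(L+2)K$, and let $d_0$ be the distance in $G_0$, truncated at $\Delta$.

We obtain $G$ from $G_0$ by joining every pair $u,v$ that lies on no common route by an edge of weight

$$d_0(u,v)-\frac{d_0(u,v)^2}{4\Delta^2}.$$

The graph has at most $(L+1)M_0B_0\Phi\le2^{O(D^2)}$ nodes.

**Lemma 6.** *$G$ is a USP graph. If $u,v$ lie on a common route, then $\pi(u,v)$ follows that route. Otherwise it is a single edge.*

*Proof.* We first show that each route is the unique shortest path between its ends in $G_0$. The route has weight less than $\Delta$, while a path with at least $L+2$ edges has weight at least $\Delta$. So a competitor visits the positions $0,\dots,L$ in order.

In coordinate $c$, the competitor makes $\nu_c(L)$ steps from $[B_c]$. Their sum agrees with that of the route modulo $M_c$, and hence as an integer. Equal steps uniquely minimize the sum of squares. So a competitor that is no longer than the route has the same values everywhere. By $(*)$, its edge entering $X_l$ determines the base line and thus the label. Edges inside $X_l$ preserve the label. Hence the competitor is the route.

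Now consider a $u$–$v$ path in $G$ whose edges have $d_0$-lengths $x_1,\dots,x_r$, and put $x=d_0(u,v)$. All these numbers are integers, and $\sum x_i\ge x$. The path claimed in the lemma has weight at most $x$. If $\sum x_i\ge x+1$, our path has weight at least $(x+1)(1-1/(4\Delta))>x$. So assume $\sum x_i=x$.

If $u,v$ lie on a common route, then $x<\Delta$. Uniqueness in $G_0$ puts all nodes of our path on that route. Thus it uses no added edge and follows the route. Otherwise, $\sum x_i^2<x^2$ whenever $r\ge2$, so the direct edge is strictly shorter. ∎

### 3.3 Deciding Vertex Cover

Let $\rho=n-1$, take $k$ from Lemma 5, and put $\Xi=\theta M_0\Phi$. By Lemma 6, every shortcut lies on a route and spans an interval of positions.

**Lemma 7.** *In a yes-instance, $\mathrm{OPT}\le O(D^2)\,\Xi$.*

*Proof.* First take all shortcuts whose interval lies inside a free interval. Fix such an interval, and let $c\ge1$ be frozen on it. The ends of the shortcut depend on the line in coordinate $c$ only through one value. So the interval contributes at most $M_0B_0\Phi/B_c\le\Xi/L^2$ shortcuts. There are at most $L^2$ intervals.

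Next take all shortcuts inside leaf intervals whose label belongs to $A^*$. Each is determined by its label, one of $O(D^2)$ subintervals, one value in $\mathbb Z_{M_0}$, and a setting. This gives $O(D^2)\,\Xi$ shortcuts.

By Lemmas 4 and 5, each route is covered by $k$ intervals all of whose subintervals are edges or chosen shortcuts. So every subpath of a route needs at most $k$ hops. All other pairs need one hop. ∎

**Lemma 8.** *In a no-instance, $\mathrm{OPT}>g\,\Xi/8$ with probability $1-o(1)$.*

*Proof.* Consider a set $\Sigma\subseteq Y\times\mathbb Z_{M_0}$ with $|\Sigma|\le g\theta M_0/8$. For a base line $\ell$, let $A_\ell$ contain the label $y$ iff $(y,z)\in\Sigma$, where $z$ is the value of $\ell$ on the leaf interval belonging to $y$. Say that $\Sigma$ *accepts* $\ell$ if $A_\ell$ accepts the labeling of $\ell$.

The average of $|A_\ell|$ over all base lines is $|\Sigma|/M_0$. By Lemma 4, the expected fraction of accepted base lines is at most $1/8$. The labelings are independent, so by Hoeffding's inequality this fraction exceeds $1/4$ with probability at most $e^{-M_0B_0/32}=e^{-M_0N}$. There are at most $2^{M_0N}$ sets $\Sigma$. Hence, with probability $1-o(1)$, none of them accepts more than a quarter of the base lines. Assume this from now on.

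Suppose that $S$ is feasible and $|S|\le g\,\Xi/8$. Call a shortcut *paid* if its interval lies inside no free interval. Intervals of one color are node-disjoint, so no coordinate $c\ge1$ is frozen throughout a paid shortcut. By $(*)$, such a shortcut determines the setting. Fix a setting with at most $g\theta M_0/8$ paid shortcuts in $S$.

Those among them that lie inside no leaf interval also determine the base line. They concern at most $NM_0/8$ base lines, a fraction $1/256$. Each remaining one carries a label and a value in coordinate $0$. These pairs form a set $\Sigma$ as above.

Choose a base line $\ell$ that is neither concerned nor accepted by $\Sigma$. Its route in the fixed setting has a partition into at most $k$ edges and members of $S$. Every part is allowed when the leaves with labels in $A_\ell$ are true. By Lemma 5, $\Sigma$ accepts $\ell$, a contradiction. ∎

## 4 The $k\rho$-LP algorithm

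**Theorem 9.** *There is a randomized polynomial-time algorithm that, given a USP graph, any set of demands and any $k$, returns a feasible shortcut set of expected size $2^{O(\sqrt{\log n\log\log n})}\cdot\mathrm{OPT}$. In particular, this applies to $k\rho$-MSP on USP graphs for all $k$ and $\rho$.*

We assume that $n$ is large, $k<n$ and $\mathrm{OPT}\ge1$. The proof is at the end of this section and relies on Lemma 12, which is proved in Section 5.

### 4.1 Ranks, covers and clusters

Rank the nodes in a uniformly random order, and let $\operatorname{top}(X)$ be the highest-ranked node of $X$. A *record* of a sequence is a node that outranks all its predecessors.

Consider the sequences $\pi(u,v)$ and, for each $v$, one list of all nodes sorted by distance from $v$. In each of them, the events that the $i$-th node is a record are independent and have probabilities $1/i$. By a Chernoff bound, all these sequences have at most $\lambda=O(\log n)$ records with probability at least $1-n^{-2}$. We fix such a ranking. If the draw fails, we shortcut every demand directly, which adds at most one to the expected size.

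For a shortcut set $H$, an *$H$-cover* of a shortest path is a collection of its subpaths, each an edge or a member of $H$, that together contain all its edges. Overlaps can be removed cheaply by the method of [4, 15].

**Lemma 10.** *From $H$ one can compute a shortcut set $H^*$ with $|H^*|\le\lambda^2|H|$ such that every shortest path with an $H$-cover of size at most $k$ has a partition into at most $k$ edges and members of $H^*$.*

*Proof.* For each $\{a,b\}\in H$, join every record of $\pi(a,b)$ to every record of $\pi(b,a)$. An inclusion-minimal cover $[a_1,b_1],[a_2,b_2],\dots$, sorted from left to right, satisfies $a_i<a_{i+1}\le b_i<b_{i+1}$ and $b_i<a_{i+2}$. Use the breakpoints $\operatorname{top}[a_{i+1},b_i]$. Each is a record of both $\pi(b_i,a_i)$ and $\pi(a_{i+1},b_{i+1})$. ∎

Our random choices must be correlated within a subpath, yet mostly independent between disjoint subpaths. The next lemma provides this. Its proof is in Appendix A.

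**Lemma 11.** *One can compute an indexed family of node sets, called* clusters*, such that every node lies in at least one and at most $O(\log^2n)$ clusters. Moreover, every shortest path with at least one edge can be assigned a cluster containing it, so that among node-disjoint subpaths of one shortest path only $O(\log n)$ are assigned the same cluster.*

Finally, we allow a shortcut to grow along heavy branches of shortest-path trees, as in heavy-light decompositions [19]. Put

$$\Lambda=2^{\lceil\sqrt{\log n\log\log n}\rceil}.$$

Let $\operatorname{sub}_r(v)$ be the number of nodes in the subtree of $v$ in the shortest-path tree rooted at $r$. Let $\operatorname{Ext}_r(b)$ consist of the nodes $b'$ in the subtree of $b$ with

$$\operatorname{sub}_r(b')\ge\operatorname{sub}_r(b)/\Lambda\qquad\text{and}\qquad b'=\operatorname{top}(\pi(b,b')).$$

The first condition defines a tree with at most $\Lambda$ leaves, so $|\operatorname{Ext}_r(b)|\le\Lambda\lambda$.

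A *variant* of a shortcut $\{a,b\}$ is a shortcut $\{a',b'\}$ with $a'\in\operatorname{Ext}_r(a)$ and $b'\in\operatorname{Ext}_r(b)$, for some record $r$ of $\pi(a,b)$ or $\pi(b,a)$. Each shortcut is a variant of itself and has at most $2\lambda^3\Lambda^2$ variants.

### 4.2 The linear program and its rounding

We use a standard flow relaxation (compare [11, 15, 17]), with a variable $x_e\ge0$ for each shortcut $e$. We minimize $\sum_ex_e$ subject to the following condition. Every demand path must have a distribution over partitions into at most $k$ parts, in which each shortcut $e$ is a part with probability at most $x_e$.

Such a distribution is a unit flow in an acyclic network on the pairs (node, number of hops used), which has at most $n^3$ arcs. So the program has polynomial size. Its value is at most $\mathrm{OPT}$.

Let $w=\lceil C\log n/\log\Lambda\rceil$ and $\Gamma=\lceil C\log^2n\rceil$ for a large constant $C$, and let $\mu=\lceil80\Lambda\ln n\rceil$. Start with $H=\emptyset$ and perform $\lceil120\ln n\rceil$ independent *rounds*:

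1. For every *level* $j\in[w]$ and every cluster $Q$, draw $u_{j,Q}$ uniformly from $[2n^3]$. The level-$j$ *boost* of a node $v$ is $\beta_j(v)=\Gamma\cdot\max_{Q\ni v}2n^3/u_{j,Q}$.
2. Sample each shortcut $e$ independently with probability $\min\big(1,\ \mu x_e\prod_j\beta_j(a)\big)$, where $a$ is a fixed endpoint of $e$.
3. Add all variants of the sampled shortcuts to $H$.

Output $H^*$, together with a direct shortcut for each demand that is still unsatisfied.

The *deficit* of a demand is $\max(0,\kappa-k)$, where $\kappa$ is the minimum size of an $H$-cover of its path.

**Lemma 12.** *If a demand has deficit $\delta$ before a round, its expected deficit after the round is at most $\frac{39}{40}\delta$.*

*Proof of Theorem 9.* Initially all deficits are below $n$. By Lemmas 10 and 12, each demand needs its direct shortcut with probability at most $n^{-2}$. So direct shortcuts add at most one in expectation.

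We have $\mathbb E[2n^3/u_{j,Q}]=O(\log n)$, and hence $\mathbb E[\beta_j(v)]=O(\log^5n)$ by Lemma 11. The levels are independent, so

$$\mathbb E|H^*|\le O(\log n)\cdot\lambda^2\cdot2\lambda^3\Lambda^2\cdot\mu\cdot O(\log^5n)^w\cdot\mathrm{OPT}=2^{O(\log\Lambda+w\log\log n)}\,\mathrm{OPT}.$$

Both terms in the exponent are $O(\sqrt{\log n\log\log n})$. ∎

## 5 A bound on the progress of $k\rho$-LP

We now prove Lemma 12. The objects in this section occur only in the analysis.

Fix a demand path $\pi=[0,\ell]$ with deficit $\delta\ge1$. Partition it into $k+\delta$ *blocks*, each inside a member of a minimum $H$-cover. Their endpoints are the *block ends*.

The flow of the demand decomposes into at most $n^3$ partitions. Take $\lfloor2n^3p\rfloor$ copies of each partition of probability $p$. This gives a list of between $n^3$ and $2n^3$ partitions. Each shortcut $e$ occurs in at most a fraction $2x_e$ of them.

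### 5.1 Removing long parts

A part is *long* if it contains at least two whole blocks. A partition is *heavy* if its long parts together contain more than $\delta/3$ whole blocks.

**Lemma 13.** *If at least half of the listed partitions are heavy, then the conclusion of Lemma 12 holds.*

*Proof.* For a set $X$ of long parts, let $f(X)$ be the number of blocks contained in some member of $X$, capped at $\delta/3$. This function is non-negative, monotone and submodular. On the long parts of a random listed partition, its expectation is at least $\delta/6$.

For any such function, sampling elements independently retains a fraction $1-1/e$ of the expectation under any distribution with the same marginals [1, 9]. Whatever the boosts are, the round samples $e$ with probability at least $\min(1,2x_e)$. So the set $X$ of sampled long parts has $\mathbb Ef(X)\ge\delta/10$.

Take a minimal subfamily of $X$ that contains the same blocks, sorted from left to right. Its odd members share no whole block, and neither do its even members. One of these two classes contains at least $f(X)/2$ blocks. A member containing $b\ge2$ blocks shortens the cover by $b-1\ge b/2$. So the deficit drops by at least $f(X)/4$. ∎

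From now on, assume that at least half of the partitions are not heavy. Keep only these, and let $T\le2n^3$ be their number.

Split every long part at all its block ends. A part with $b\ge2$ whole blocks gains at most $b+1\le3b/2$ pieces. Then, in each block, delete all breakpoints except the first and the last. The resulting partitions have three properties.

- **(P1)** Each has at most $k+\lfloor\delta/2\rfloor$ parts.
- **(P2)** Each part contains at most two block ends. Each block contains at most two breakpoints of each partition.
- **(P3)** A part that lies inside no block is a shortcut $e$, and it occurs in at most $4x_eT$ partitions.

### 5.2 Reducing the width

Merge the breakpoints of all $T$ partitions, with multiplicity, into one sorted list. Append fewer than $T$ copies of $\ell$ to obtain

$$\phi_0\le\phi_1\le\dots\le\phi_{(m+1)T-1},\qquad\text{where } m\le k+\lfloor\delta/2\rfloor\text{ by (P1).}$$

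The first $T$ entries equal $0$ and the last $T$ equal $\ell$.

For $0\le t<mT$, put $I_t=[\phi_t,\phi_{t+T}]$. Writing $t=iT+z$ with $0\le z<T$, we call $i$ the *layer* and $z$ the *height* of $I_t$. Fewer than $T$ entries lie strictly inside $I_t$. Hence $I_t$ lies inside a part of some partition, and it contains at most two block ends.

The *region* $R_i$ of layer $i$ is the union of all parts that meet $[\phi_{iT},\phi_{(i+2)T-1}]$. By (P2), a part lies within three blocks and contains fewer than $7T$ entries. If $R_i$ meets $R_{i'}$ with $i<i'$, then two parts together contain more than $(i'-i-2)T$ entries. Therefore

$$R_i\cap R_{i'}=\emptyset\qquad\text{whenever }|i-i'|\ge16.\tag{2}$$

**Anchors.** Choose an inclusion-minimal subset of $\{\operatorname{top}(I_t):0\le t<mT\}$ that meets every $I_t$. Call its elements *anchors*.

No $I_t$ contains three anchors. Otherwise, by minimality, some $I_{t'}$ would contain only the middle one. It would then start later and end earlier than $I_t$, which is impossible.

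For each anchor $r$, fix an index $t(r)$ with $r=\operatorname{top}(I_{t(r)})$, and write $I_{t(r)}=[a_r,b_r]$. Let $U_r$ be the union of all $I_t$ that contain $r$. Let $q_r(v)$ count the partitions that have a part containing both $[a_r,b_r]$ and $v$. Both $q_r(v)$ and $\operatorname{sub}_r(v)$ are non-increasing as $v$ moves away from $r$ along $\pi$.

**Cells and slots.** Divide the nodes of $\pi$ into intervals, called *cells*, by cutting the following edges:

- the edges incident to block ends;
- for each anchor $r$, the edges incident to $r$, $a_r$ or $b_r$, and the edges leaving $U_r$;
- for each anchor $r$, the edges of $U_r$ across which $\lfloor\log_\Lambda\operatorname{sub}_r\rfloor$ or $\lfloor\log_\Lambda q_r\rfloor$ changes, where $\log0=-\infty$.

A *slot* of layer $i$ is a maximal interval $\sigma$ of heights $z$ on which the cell $A$ of $\phi_{iT+z}$ and the cell $A'$ of $\phi_{(i+1)T+z}$ are constant. Its *span* is $J(\sigma)=[\operatorname{top}(A),\operatorname{top}(A')]$. A shortcut *serves* $\sigma$ if it is a subpath of $R_i$ and one of its variants is a subpath of $\pi$ containing $J(\sigma)$.

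**Lemma 14.** *Every layer has at most $w$ slots. For every slot $\sigma$, either $J(\sigma)$ lies inside a block, or the shortcuts serving $\sigma$ have total $x$-value at least $|\sigma|/(8\Lambda T)$.*

*Proof.* Each anchor causes $O(\log_\Lambda n)$ cuts, all on edges that touch $U_r$. The intervals $I_{t'}$ meeting a given $I_t$ are covered by three of them: the first, the last, and $I_t$ itself. So $I_t$ meets at most six sets $U_r$, and it contains $O(\log_\Lambda n)$ cut edges. In layer $i$, the left endpoints move within $I_{iT}$ and the right endpoints within $I_{(i+1)T-1}$. This proves the first claim.

Now let $\sigma$ have cells $A,A'$, and suppose that $J(\sigma)$ lies inside no block. Then $A\ne A'$. Block ends are singleton cells, so the *core* $[\max A,\min A']$ lies inside no block either. At most $T-|\sigma|$ entries lie strictly inside the core. Hence at least $|\sigma|$ partitions have a part containing it. Property (P3) applies to all such parts, and they lie in $R_i$. It therefore suffices to find $|\sigma|/(2\Lambda)$ partitions in which this part serves $\sigma$.

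Pick an interval $I_t$ belonging to $\sigma$ and an anchor $r\in I_t$. Then $A,A'\subseteq U_r$. Since $\{r\}$ is a cell, $r$ lies in the core.

*Case 1: in at least $|\sigma|/2$ partitions, a part contains the core but not $[a_r,b_r]$.* Let $[a,b]$ be such a part. One of $[a,r]$ and $[r,b]$ lies in $[a_r,b_r]$, so $r$ is a record of $\pi(a,b)$ or $\pi(b,a)$.

Put $b'=\max(b,\operatorname{top}(A'))$. If $b'>b$, then $[b,b']\subseteq A'$. In that case $b'=\operatorname{top}[b,b']$ and $\operatorname{sub}_r(b')\ge\operatorname{sub}_r(b)/\Lambda$. So $b'\in\operatorname{Ext}_r(b)$ in either case. Symmetrically, $a'=\min(a,\operatorname{top}(A))$ belongs to $\operatorname{Ext}_r(a)$. The variant $[a',b']$ contains $J(\sigma)$.

*Case 2: in at least $|\sigma|/2$ partitions, a part contains both the core and $[a_r,b_r]$.* By symmetry assume $t\ge t(r)$. Then $\phi_t\ge a_r$, and since $\{a_r\}$ is a cell, $\operatorname{top}(A)\ge a_r$.

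We have $q_r(\min A')\ge|\sigma|/2$. Since $A'$ is a cell inside $U_r$, it follows that $q_r(\operatorname{top}(A'))\ge|\sigma|/(2\Lambda)$. The parts counted here contain $[a_r,\operatorname{top}(A')]\supseteq J(\sigma)$, so they serve $\sigma$. ∎

### 5.3 Crossing the layers

Extend the boosts to layers by $\bar\beta_j(i)=\min_{v\in R_i}\beta_j(v)\ge\Gamma\ge5$. A slot $\sigma$ of layer $i$ is *open* if $|\sigma|\prod_j\bar\beta_j(i)\ge T$.

Consider a token that passes the layers in order. From height $z$ it may use any open slot $\sigma$ of the next layer with $\min\sigma\le z$. Its height then becomes $\max\sigma$. We show that, with high probability, a token starting at height $T-1$ can pass all layers. The proof uses one level of boosts to remove one slot per layer from consideration.

Let $Z$ be an interval of at least three heights. Split it into fixed intervals $Z^-<Z^\circ<Z^+$, each of size at least $|Z|/5$. Let $\mathrm{lo}_i$ and $\mathrm{hi}_i$ be the slots of layer $i$ that contain $\min Z$ and $\max Z$.

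For a layer $i_0$, call $(Z,i_0)$ a *sweep* if $\mathrm{hi}_i$ meets $Z^-$ for some $i\ge i_0$. Let $i_1$ be the first such layer. For $z\in Z^\circ$ define:

- $\operatorname{out}(z)\le i_1$ is the first layer $i\ge i_0$ with $z\in\mathrm{hi}_i$;
- $\operatorname{in}(z)$ is the last layer $i$ with $i_0\le i<\operatorname{out}(z)$ and $z\in\mathrm{lo}_i$, or $i_0-1$ if there is none.

Both functions are non-decreasing as $z$ decreases.

Divide $Z^\circ$ from the top into *groups* $Z_h=[z'_h,z_h]$ for $h=1,2,\dots$. Here $z_h$ is the largest remaining height, and $z'_h$ is the smallest $z\in Z^\circ$ with $\operatorname{in}(z)<\operatorname{out}(z_h)$. The *window* of group $h$ is

$$W_h=\{i:\operatorname{in}(z_h)<i<\operatorname{out}(z'_h)\}.$$

**Observation 15.** *In every layer $i\in W_h$, fewer slots meet $Z_h$ than $Z$.*

Indeed, if $i<\operatorname{out}(z_h)$, then $\mathrm{hi}_i$ misses $Z_h$. Otherwise $\operatorname{in}(z'_h)<i<\operatorname{out}(z'_h)$, and $\mathrm{lo}_i$ misses $Z_h$.

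Call a group $h$ *lucky at level $j$* if $\bar\beta_j(i)\ge|Z|/|Z_h|$ for all $i\in W_h$.

**Lemma 16.** *With probability at least $1-1/n$, every sweep has a lucky group at every level.*

*Proof.* Fix a sweep and a level $j$. A group with an empty window is lucky, so assume there is none.

By construction, $\operatorname{in}(z_{h+1})\ge\operatorname{out}(z_h)>\operatorname{in}(z_h)$ and $\operatorname{out}(z'_h)\le\operatorname{out}(z_{h+1})\le\operatorname{in}(z_{h+2})$. So windows whose indices differ by at least $16$ are at least $16$ layers apart. By (2), the corresponding subpaths $\bigcup_{i\in W_h}R_i$ are node-disjoint.

Put $p_h=|Z_h|/|Z|$. Some residue class of $h$ modulo $16$ has $\sum p_h\ge1/80$. Assign clusters to its subpaths by Lemma 11, and keep only the largest group for each cluster. The kept groups have distinct clusters and satisfy $\sum p_h=\Omega(1/\log n)$.

A kept group with cluster $Q$ is lucky if $u_{j,Q}\le2n^3\Gamma p_h$. Since $2n^3p_h\ge1$, this has probability at least $\min(1,\Gamma p_h/2)$. These events are independent, so all of them fail with probability $\exp(-\Omega(\Gamma/\log n))$.

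There are at most $T^2mw\le n^{O(1)}$ choices of sweep and level, and the sweeps do not depend on the boosts. A union bound finishes the proof when $C$ is large. ∎

**Lemma 17.** *Assume the event of Lemma 16. Let $W$ be an interval of layers, $Z$ an interval of heights, and $1\le\omega\le w$. Suppose that in each layer $i\in W$ at most $\omega$ slots meet $Z$, and*

$$|Z|\prod_{j>\omega}\bar\beta_j(i)\ge T.\tag{3}$$

*Then a token entering $W$ at height at least $\max Z$ can leave it at height at least $\min Z$.*

*Proof.* We use induction on $\omega$. By (3) and $\bar\beta_\omega(i)\ge5$, all slots of size at least $|Z|/5$ are open in $W$. If $\omega=1$ or $|Z|\le2$, the token simply uses the slots $\mathrm{hi}_i$.

Otherwise, suppose that the token is about to enter layer $i_0\in W$ at height at least $\max Z$. The induction hypothesis applies to $Z^-$ and $\omega-1$ on any stretch of $W$ in which $\mathrm{hi}_i$ misses $Z^-$. If the whole remainder of $W$ is such a stretch, we are done.

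If it is not, then $(Z,i_0)$ is a sweep with $i_1\in W$. Take a group $h$ that is lucky at level $\omega$. The token moves as follows, skipping the first two steps if $\operatorname{in}(z_h)=i_0-1$.

1. It passes the layers before $\operatorname{in}(z_h)$ by induction for $Z^-$, and ends at height at least $\min Z$.
2. In layer $i=\operatorname{in}(z_h)$ it uses $\mathrm{lo}_i$. This slot contains $Z^-$ and $z_h$, so it is open and lifts the token to at least $z_h$.
3. It passes $W_h$ by induction for $Z_h$ and $\omega-1$, and ends at height at least $z'_h$. The slot bound holds by Observation 15, and (3) holds because the group is lucky.
4. In layer $i=\operatorname{out}(z'_h)$ it uses $\mathrm{hi}_i$. This slot contains $z'_h$ and $Z^+$, so it is open and lifts the token to at least $\max Z$.

The token has advanced by at least one layer, and we repeat the argument. ∎

*Proof of Lemma 12.* By Lemma 13, we may assume the setting of Section 5.2. Condition on the boosts, and consider an open slot whose span lies inside no block. By Lemma 14, the probability that no shortcut serving it is sampled is at most $e^{-\mu/(8\Lambda)}\le n^{-10}$. There are at most $mT\le2n^4$ slots. So with probability at least $1/2$, all these slots are served and the event of Lemma 16 holds.

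In that case, apply Lemma 17 to all layers, all heights and $\omega=w$. It yields open slots $\sigma_0,\dots,\sigma_{m-1}$, one per layer, with $\min\sigma_{i+1}\le\max\sigma_i$. Thus $J(\sigma_{i+1})$ starts no later than $J(\sigma_i)$ ends. The first span starts at $0$ and the last ends at $\ell$, so the spans cover $\pi$.

Each span lies inside a block or inside a newly added variant that is a subpath of $\pi$. We obtain an $H$-cover of size at most $m\le k+\lfloor\delta/2\rfloor$. Deficits never increase, so the expected deficit is at most $3\delta/4$. ∎

## 6 Conclusion

On undirected graphs with positive weights and unique shortest paths, minimum $(k,\rho)$-shortcut sets and exact hopsets can be approximated within $2^{O(\sqrt{\log n\log\log n})}$. Unless $\mathcal{NP}\subseteq\mathrm{BPTIME}(n^{O(\log n)})$, the exponent is optimal up to a factor $O(\sqrt{\log\log n})$. We leave three questions open.

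1. Is the factor $\sqrt{\log\log n}$ necessary?
2. Does Theorem 9 extend to directed graphs? Our proof of Lemma 11 needs symmetric distances.
3. Our algorithm solves a large linear program. Can a comparable ratio be reached with work close to that of the heuristics in [7, 17]?

## A Appendix

### A.1 Omitted proof for Lemma 11

We use Cohen's least-element lists [10], which also underlie the clusterings of [14].

Let $B(v,r)$ be the closed ball of radius $r$ around $v$. Call $c$ a *center* of $v$ if $c=\operatorname{top}(B(v,d(v,c)))$. Every node is its own center. Each center of $v$ is a record of the list sorted by distance from $v$, so $v$ has at most $\lambda$ centers.

For each $c$, list the nodes with center $c$ in order of distance from $c$, starting at index $0$. The clusters of $c$ are the nonempty sublists with indices in $[i2^j,(i+2)2^j)$, for integers $i\ge0$ and $0\le j\le\lceil\log n\rceil$. A cluster is indexed by $(c,i,j)$. Each node lies in at least one and at most $O(\lambda\log n)$ clusters.

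**Assigning a cluster.** Let $P$ be a shortest path of weight $x>0$, and let $v\in P$. The nodes $c_j=\operatorname{top}(B(v,2jx))$ for $j=0,\dots,\lambda$ are centers of $v$ with non-decreasing ranks. Hence $c_j=c_{j+1}=:c$ for some $j<\lambda$.

Every $u\in P$ satisfies $d(u,c)\le(2j+1)x$ and $B(u,(2j+1)x)\subseteq B(v,(2j+2)x)$. So $c$ is a center of every node of $P$, and

$$d(u,c)\le2\lambda x\qquad\text{for all }u\in P.\tag{4}$$

The *hull* of $P$ is the shortest contiguous sublist of the list of $c$ that contains $P$. Some cluster of $c$ contains the hull and is at most four times as large. Assign it to $P$.

**Counting.** Suppose that $r$ node-disjoint subpaths of a shortest path $\pi$ are assigned the same cluster of $c$. By averaging, some node $u$ lies in the hulls of $r'\ge r/4$ of them. If $u=c$, then $u$ is first in the list and lies on each of these paths, so $r'\le1$.

Otherwise put $y=d(c,u)>0$. Each of the $r'$ paths has a node at distance at least $y$ from $c$, so by (4) its weight is at least $y/(2\lambda)$. Each also has a node at distance at most $y$ from $c$. In particular, the first and the last of them along $\pi$ contain nodes at distance at most $2y$ from each other. The other $r'-2$ paths lie between these two nodes on the shortest path $\pi$. Hence $r'-2\le4\lambda$, and $r\le16\lambda+8$. ∎
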